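# Coupled Proximal Problems for the Nonlinear Adaptive Lasso: Universality and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty coefficients of an adaptive Lasso can be learned together with the model parameters. Wycoff, Singh, Arab and Donato (2024) do so with a proximal operator that has a closed form for diagonal preconditioners. They leave open the extension to non-diagonal ones, which Fisher scoring requires. In this article, we prove worst-case limits on that extension.

With a preconditioner arbitrarily close to the identity, just past the threshold of convexity, the operator's output can be a homeomorphic copy of any nonempty compact real algebraic set defined over $\mathbb Q$. Finding the support of an output is then hard for the existential theory of the reals. On the convex side of the threshold, finding the exact support is still hard for arithmetic-circuit sign testing.

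We then give an unconditional bound. On a nearly orthogonal regression with $P$ variables and a truncated normal hyperprior, started at the Lasso, every method based on convex majorization needs $2^{\Omega(P)}$ steps to reach a fixed accuracy, although the initial sublevel set contains only one stationary point. Finally, testing local optimality at a smooth point is complete for the universal theory of the reals, both for independent truncated normal hyperpriors and for the sparse group hyperprior with its truncation constant omitted.

## 1 Introduction

Sparsifying penalties let an analyst fit a large model and select a small one in the same optimization. The Lasso (Tibshirani, 1996) pays for this by shrinking the parameters it keeps. The Adaptive Lasso (Zou, 2006) reduces the shrinkage by giving each parameter $\beta_p$ its own penalty coefficient $\lambda_p$. Wycoff et al. (2024) place a hyperprior $p_\lambda$ on these coefficients and seek a *Maximum a Posteriori* (MAP) estimate by minimizing

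$$
F(\beta,\lambda)=\mathcal L(\beta)+\sum_{p=1}^P\big[\tau\lambda_p|\beta_p|-\log\lambda_p\big]-\log p_\lambda(\lambda). \tag{1}
$$

The likelihood and the sparsity structure both sit in the smooth part of (1), so one proximal operator serves every model. With a diagonal preconditioner, evaluating it takes a few quadratic equations per coordinate.

Diagonal preconditioning can be slow. Wycoff et al. suggest Fisher scoring as a remedy, observe that it couples the coordinates of the proximal problem, and leave the efficient solution of that problem to future work. After a rescaling, the coupled problem is

$$
\min_{\beta\in\mathbb R^P,\ \lambda>0}\ \Phi(\beta,\lambda):=\sum_{p=1}^P\big[\lambda_p|\beta_p|-a\log\lambda_p\big]+\tfrac12\|\beta-\beta_0\|_A^2+\tfrac12\|\lambda-\lambda_0\|^2, \tag{P}
$$

where $A\succ0$, $a>0$ and $\|v\|_A^2=v^\top Av$. Their step size condition $s_\beta s_\lambda<1$ becomes $A\succ I$.

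Without the logarithm, (P) is piecewise quadratic. The logarithm is convex and separable, so one might expect it to add little difficulty. We show that it allows (P) to express arbitrary polynomial equations. The reason is the inequality

$$
\lambda_1\lambda_2-1-\log\lambda_1-\log\lambda_2\ \ge\ 0,
$$

which is an equality exactly when $\lambda_1\lambda_2=1$. The Laplace normalizing constants supply the two logarithms. A small off-diagonal entry of $A$ supplies the product once $\beta$ is profiled out.

Our contributions are the following. In the first three, $A$ may be arbitrarily close to $I$.

1. Every nonempty compact real algebraic set over $\mathbb Q$ is homeomorphic, by an affine map, to the solution set of a rational instance of (P).
2. Finding the support of a solution is $\exists\mathbb R$-hard. Deciding whether a stationary point has a prescribed support is $\exists\mathbb R$-complete.
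3. Even when $A\succ I$, deciding whether the solution has a zero coefficient is PosSLP-hard.
4. For least squares with a truncated normal hyperprior, every method that starts at the Lasso and minimizes convex majorizers needs $2^{\Omega(P)}$ steps in the worst case, whatever preconditioners it uses.
5. For least squares, testing local optimality at a smooth point is $\forall\mathbb R$-complete. This holds for independent truncated normal hyperpriors, and for the sparse group hyperprior without its truncation constant.

Section 2 reviews earlier work and fixes notation. Section 3 studies the coupled operator, and Section 4 gives the iteration bound. Section 5 treats local optimality, and Section 6 discusses the scope of the results.

## 2 Preliminaries and Background

We first review hardness results for penalized regression (Section 2.1) and the complexity classes we need (Section 2.2). We then record basic facts about (P) (Section 2.3) and show that it is itself a MAP problem (Section 2.4).

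### 2.1 The Complexity of Penalty-Based Selection

Non-diagonal proximal steps are the basis of proximal Newton methods for convex penalties (Lee et al., 2014). For broad classes of concave penalties, penalized least squares is strongly NP-hard (Chen et al., 2014, 2017). These are the strongest lower bounds we know of for this type of problem. They leave open whether the difficulty goes beyond a combinatorial search.

Local questions can be easier than global ones. Testing local optimality is coNP-hard for constrained quadratic programs (Murty and Kabadi, 1987). For bridge regression, however, a stationary point is a local minimizer exactly when the Hessian on its support is positive definite (Hu et al., 2021).

Unconditional bounds for descent methods are known for specially built functions. Jarre (2013) showed that polygonal descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. Section 4 uses the same oscillation mechanism. What is new there is its realization in a nearly orthogonal instance of (1).

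### 2.2 Decision Problems over the Reals

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial systems. Its complement class is $\forall\mathbb R$. It contains NP, and an $\exists\mathbb R$-hard problem is outside NP unless the two classes coincide. Hardness for $\exists\mathbb R$ often comes with universality in the sense of Mnëv (1988). It is known for training neural networks (Bertschinger et al., 2023), where the model itself is nonlinear. We use two published results.

**Fact A** (Abrahamsen et al., 2022). *The following problem, ETR-INV, is $\exists\mathbb R$-complete: given equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$, decide whether they have a solution in $[1/2,2]^n$.*

**Fact B** (Bürgisser and Cucker, 2009; see also Schaefer and Štefankovič, 2024). *Deciding whether a rational point lies in the closure of a semialgebraic set, given by a quantifier-free formula with integer coefficients, is in $\exists\mathbb R$.*

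We also take from Abrahamsen et al. the idea of obtaining squares from reciprocals. The use of homogeneous systems to make a local question hard follows Schaefer (2013).

PosSLP (Allender et al., 2009) asks whether $g_L>0$, where $g_0=1$ and each $g_j$ is a given sum, difference or product of two earlier terms. It is not known to be in NP. It reduces to exact semidefinite feasibility (Tarasov and Vyalyi, 2008) and to fixed point problems (Etessami and Yannakakis, 2010). We borrow from this literature the device of simulating a circuit at a doubly exponentially small scale.

### 2.3 Preconditioned Proximal Steps

Take Problem P2 of Wycoff et al., with the logarithm signed as in their algorithm, and use a metric $C$ for $\beta$ and a step size $s_\lambda$ for $\lambda$. Replacing $(\beta,\lambda)$ by $(\beta/\sqrt{s_\lambda},\sqrt{s_\lambda}\,\lambda)$ gives (P) with $A=C/s_\lambda$. For their scalar step $s_\beta$, this is $A=I/(s_\beta s_\lambda)$.

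A *solution* is a global minimizer. One always exists, since the sublevel sets of $\Phi$ are compact. The *support* of a point is $\{p:\beta_p\ne0\}$. A point is *stationary* if, for some $v$ with $v_p\in\lambda_p\,\partial|\beta_p|$,

$$
\beta=\beta_0-A^{-1}v,\qquad |\beta_p|=\lambda_{0,p}-\lambda_p+a/\lambda_p\quad\text{for all }p. \tag{2}
$$

Inputs to decision problems are rational and written in binary. Unmarked norms are Euclidean or spectral.

The case $a=0$, $\lambda\ge0$ is the coupled form of their other operator, P1. It serves as our baseline.

**Proposition 1.** *The cost $\Phi$ is convex if and only if $A\succeq I$, and it is strongly convex if $A\succ I$. When $a=0$:*

1. *The solution set is a finite union of polyhedra.*
2. *Deciding whether a stationary point has a prescribed support is in NP.*
3. *If $A\succ I$, the solution can be computed exactly in polynomial time.*
4. *Local optimality at a point with no zero coordinate can be tested in polynomial time.*

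*Proof.* Up to affine terms,

$$
\Phi=\tfrac12\big\|\lambda+|\beta|\big\|^2+\tfrac12\beta^\top(A-I)\beta-a\textstyle\sum_p\log\lambda_p .
$$

This is convex if $A\succeq I$. If $A\succ I$, the same argument applies after subtracting a small multiple of $\|\beta\|^2+\|\lambda\|^2$ and rescaling. Conversely, on $\beta>0$ the Hessian tends to $\left(\begin{smallmatrix}A&I\\I&I\end{smallmatrix}\right)$ as $\lambda\to\infty$, so convexity forces $A\succeq I$.

Let $a=0$. Fixing the signs of $\beta$ and the zeros of $\lambda$ makes the stationarity conditions linear, and $\Phi$ is constant on each resulting set. This gives 1 and 2. Introducing variables $w\ge\lambda\pm\beta$ turns the display into a convex quadratic program, which gives 3 (Kozlov et al., 1980). In 4, the cost is locally quadratic. ∎

### 2.4 The MAP-Bayesian Reading of a Proximal Step

Let $a=1/N$ for an integer $N\ge P$. Up to a constant, $N\Phi$ is the objective (1) with

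$$
\mathcal L(\beta)=\tfrac12\|y-X\beta\|^2,\quad X^\top X=NA,\quad X^\top y=NA\beta_0,\quad \tau=N,\quad \lambda_p\overset{\text{ind}}{\sim}\mathcal N(\lambda_{0,p},1/N)^+ . \tag{3}
$$

Here $1/N$ is the variance before truncation. Our results about (P) are therefore also results about MAP estimation, and $A\approx I$ means that the design is nearly orthogonal. A least squares input is always specified by $X^\top X$ and $X^\top y$.

## 3 The Coupled Proximal Operator

This section describes the solutions of (P) and the cost of finding their supports. We outline the proofs here and give them in full in Appendix A.

### 3.1 The Marginal Cost of the Penalty Coefficients

Call $G$ *log-quadratic* if

$$
G(\lambda)=Q(\lambda)-\sum_p\log\lambda_p,\qquad Q(\lambda)=\tfrac12\lambda^\top H\lambda+h^\top\lambda+h_0,
$$

where $H$ is symmetric and $H$, $h$ are rational. Let $B=1+\max_p\sum_q|H_{pq}|+\|h\|_\infty$. Every such function can be placed inside (P).

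**Lemma 2.** *Let $G$ be log-quadratic, $N\ge6B$ and $\lambda_0\in[1/2,2]^P$. Set*

$$
a=1/N,\quad A=(I-aH)^{-1},\quad \beta_0=\lambda_0+ah,\quad b(\lambda)=\lambda_0-\lambda+a\nabla Q(\lambda).
$$

*Then $\|A-I\|\le2B/N$ and*

$$
\Phi(\beta,\lambda)=\tfrac12\|\beta-b(\lambda)\|_A^2+\lambda^\top(|\beta|-\beta)+aG(\lambda)+\mathrm{const}. \tag{4}
$$

*Moreover:*

1. *Every stationary point has $\beta=b(v)\ge0$ and $v>0$. If $\beta>0$, then $v=\lambda$ and $\nabla G(\lambda)=0$.*
2. *If $\nabla G(\lambda)=0$, then $b_p(\lambda)=\lambda_{0,p}-\lambda_p+a/\lambda_p$.*

*Proof.* Complete the square in $\beta$ and use (2). ∎

We will use only two values of $\lambda_{0,p}$. At a critical point of $G$ they give

$$
\lambda_{0,p}=2:\ \ b_p>0\ \text{ if }\lambda_p\le2;\qquad\quad
\lambda_{0,p}=1-a:\ \ b_p=(1-\lambda_p)(1+a/\lambda_p). \tag{5}
$$

A *paired system* has positive variables partitioned into pairs $\{p,p'\}$. It imposes $\lambda_p\lambda_{p'}=1$ on each pair, together with rational affine equations $\ell_k(\lambda)=0$. With $\psi(s)=s-1-\log s$, its *cost* is

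$$
G(\lambda)=\sum_{\{p,p'\}}\psi(\lambda_p\lambda_{p'})+\frac12\sum_k\ell_k(\lambda)^2. \tag{6}
$$

This function is log-quadratic and nonnegative, and its zeros are the solutions of the system.

**Lemma 3.** *Given rational equations of degree at most two in $u\in\mathbb R^n$, one can construct in polynomial time a paired system whose solutions are exactly the points $\Lambda(u)$ with $u\in(-1,1)^n$ solving the equations. The map $\Lambda$ is continuous, has every $1+u_i$ among its coordinates, sends $0$ to $\mathbf 1$, and sends $[-1/2,1/2]^n$ into $[1/2,2]^P$.*

*Proof.* Use $\frac1{1+s}+\frac1{1-s}=\frac2{1-s^2}$ to form squares, and polarization to form products. ∎

### 3.2 Just Past the Convexity Threshold

Fix a rational $\varepsilon>0$ for the rest of the article.

**Theorem 4.** *Let $V\subset\mathbb R^k$ be a nonempty compact set defined by polynomial equations over $\mathbb Q$. There are a rational instance of (P) with $\|A-I\|\le\varepsilon$ and a rational affine function of $\beta$ that maps its solution set homeomorphically onto $V$.*

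*Proof.* Reduce to quadratic equations and apply Lemmas 3 and 2. ∎

For example, take $V=\{x\in\mathbb R:x^5-x+1=0\}$. The instance has a unique solution, and it cannot be expressed in radicals. Thus the diagonal formula has no extension by radicals to any neighborhood of $A=I$.

For variable selection one might ask only for the support, which consists of $P$ bits. This is also hard.

**Theorem 5.** *From an instance of ETR-INV one can construct in polynomial time an instance of (P) with $\|A-I\|\le\varepsilon$ and a set $S$ such that:*

1. *If the equations are solvable, every solution of (P) has support $S$.*
2. *If they are not, no stationary point has support contained in $S$.*

*Hence computing the support of a solution is $\exists\mathbb R$-hard, however ties are broken. Deciding whether some stationary point has a prescribed support is $\exists\mathbb R$-complete.*

*Proof.* Attach two extra coefficients to each affine equation, placed exactly at their thresholds. A violation of either sign makes one of them nonzero. ∎

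### 3.3 The Convex Regime

When $A\succ I$, approximating the solution is a convex programming task. Deciding exactly which coefficients vanish is a separate question.

**Theorem 6.** *For instances with $I\prec A\preceq(1+\varepsilon)I$, it is PosSLP-hard to decide whether the unique solution has a zero coefficient.*

*Proof.* Stationarity becomes a network of approximate squaring units with symmetric connections. At a small enough scale the backward connections are negligible, and the network evaluates a given circuit. ∎

## 4 Consequences for Proximal Iteration

One can avoid Theorem 5 by damping the preconditioner until the proximal cost is convex, and avoid Theorem 6 by accepting approximate steps. We show next that the number of steps can then be exponential.

Write $z=(\beta,\lambda)$. Call a sequence $z^0,z^1,\dots$ *confined* if every segment $[z^t,z^{t+1}]$ lies in $\{F\le F(z^0)\}$. Suppose that each step uses a convex function $M_t\ge F$ with

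$$
M_t(z^{t+1})\le M_t(z^t)=F(z^t).
$$

Then the sequence is confined. This covers proximal gradient steps in any metrics, dense and changing with $t$, that dominate the Hessian of the smooth part and keep the proximal cost convex. The steps may be inexact. Alternating minimization in $\beta$ and $\lambda$, the analogue for model (3) of reweighted $\ell_1$ (Candès et al., 2008), is also confined when each block update counts as a step.

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $P=4k+6$ with $k\ge1$, and let $N\ge\max(P,C)$. There is an instance of model (3) with $\lambda_0=2\cdot\mathbf 1$ and $\|X^\top X/N-I\|\le C/N$ for which the following holds. Let $z^0$ consist of $\lambda=\mathbf 1$ and the corresponding Lasso estimate.*

1. *The set $\{F\le F(z^0)\}$ is compact and contains exactly one stationary point $z^*$. It is the unique global minimizer, and the Hessian there is positive definite.*
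2. *Every confined sequence from $z^0$ satisfies, for all $t<2^k$,*

$$
F(z^t)-F(z^*)\ \ge\ \frac{F(z^0)-F(z^*)}{36}\ \ge\ c,\qquad \|\beta^t-\beta^*\|\ge c .
$$

*The instance is obtained from Lemma 2 with a banded $H$, and the entries of $H$ and $h$ lie in a fixed finite set.*

*Proof.* Successive penalty coefficients are made to follow the map $x\mapsto7/4-x^2$. Moving the first to its optimum forces the last to oscillate $2^k$ times. See Appendix B. ∎

The iteration of Wycoff et al., with a fixed step below the reciprocal Lipschitz constant, descends and has only stationary cluster points (Li and Pong, 2015). By part 1, it converges from $z^0$ to the MAP estimate. So the delay in part 2 is not caused by a spurious minimum. Nor is it caused by collinearity or by exponentially small parameters in the construction.

## 5 Local Optimality under $\lambda$ Priors

Once a proximal method has produced a stationary point, it is natural to ask whether the point is at least a local mode. We consider model (3) and the sparse group prior of Wycoff et al. The latter draws a half-Cauchy group variable $\gamma$, and then draws the $\lambda_p$ from a normal distribution centered at $\gamma$ with small variance $\sigma^2$. For one group and least squares loss, with $\tau$ absorbed into $\beta$, the objective is

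$$
\mathcal L(\beta)+\sum_p\big[\lambda_p|\beta_p|-\log\lambda_p\big]+\frac{\|\lambda-\gamma\mathbf 1\|^2}{2\sigma^2}+\log(1+\gamma^2),\qquad \lambda,\gamma>0. \tag{7}
$$

We omit the $\gamma$-dependent constant that renormalizes the truncated normal, so that the gradient is a rational function. The variance $\sigma^2$ is part of the input.

**Theorem 8.** *Given a rational stationary point with every $\beta_p\ne0$, deciding whether it is a local minimizer is $\forall\mathbb R$-complete:*

1. *for (P), and for model (3), even with $\|A-I\|\le\varepsilon$;*
2. *for the sparse group objective (7).*

*Proof.* Encode a cone of solutions through the point, and subtract a term of eighth order along the cone. For part 2, add variables that hold the group mean fixed. See Appendix C. ∎

The Hessian test of Hu et al. (2021) therefore has no polynomial-time counterpart for these priors unless $\mathrm P=\exists\mathbb R$. Unless $\mathrm{NP}=\exists\mathbb R$, failure of local optimality does not even have short certificates in general.

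## 6 Discussion

We summarize the results, discuss their scope, and list open questions.

### 6.1 Summary

The two proximal operators of Wycoff et al. both have closed forms in a diagonal metric. They behave very differently once coupled.

| Question | Without the log term | With the log term |
|---|---|---|
| Solution set | Finite union of polyhedra | Any nonempty compact algebraic set over $\mathbb Q$ |
| Stationary point with a given support | In NP | $\exists\mathbb R$-complete |
| Exact support when $A\succ I$ | Polynomial time | PosSLP-hard |
| Local optimality at a smooth point | Polynomial time | $\forall\mathbb R$-complete |

### 6.2 Conclusions

For model (3), an undamped Fisher scoring step is the whole MAP problem, and Theorem 5 makes it intractable unless $\mathrm P=\exists\mathbb R$. Damping the step to a convex majorizer gives a method subject to Theorem 7.

All of these results concern worst-case inputs, and Theorems 5, 6 and 8 concern exact answers. They are compatible with good performance on typical data. Theorem 7 does not cover methods whose steps cross regions above the initial objective value.

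### 6.3 Future Work

We have not proved matching upper bounds for finding the support of a global solution, in either regime. Problem (P) does not involve the hyperprior, but our statements about MAP objectives use normal densities. Whether similar statements hold for the independent half-Cauchy prior is not settled here.

## Appendix A. Extended Proofs for Section 3

In every reduction that uses Lemma 2, we take $N=\lceil\max(P,6B,2B/\varepsilon)\rceil$. The instance is then computable in polynomial time and has $\|A-I\|\le\varepsilon$.

### Proof of Lemma 2

Since $H$ is symmetric, $a\|H\|\le B/N\le1/6$. Hence $A\succ0$ and $\|A-I\|\le2B/N$.

We have $b(\lambda)=\beta_0-A^{-1}\lambda$, so

$$
\tfrac12\|\beta-\beta_0\|_A^2+\lambda^\top\beta=\tfrac12\|\beta-b(\lambda)\|_A^2+\lambda^\top\beta_0-\tfrac12\lambda^\top A^{-1}\lambda .
$$

Adding $\frac12\|\lambda-\lambda_0\|^2$ to the last two terms gives $a(Q(\lambda)-h_0)+\frac12\|\lambda_0\|^2$. This proves (4).

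At a stationary point, (2) gives $\beta=b(v)$ and $\lambda_p\le2+a/\lambda_p$. Thus $|v_p|\le\lambda_p\le3$ and $a\|\nabla Q(v)\|_\infty<3B/N\le1/2$. If $\beta_p\le0$, then

$$
v_p=\lambda_{0,p}-\beta_p+a\,\partial_pQ(v)>0 .
$$

This excludes $\beta_p<0$, which would require $v_p=-\lambda_p$. If $\beta_p>0$, then $v_p=\lambda_p>0$, and comparing the two equations in (2) gives

$$
\partial_pQ(v)=1/v_p . \tag{8}
$$

This proves part 1. Part 2 follows by substituting $\partial_pQ(\lambda)=1/\lambda_p$ into $b$. ∎

### Proof of Lemma 3

A *squaring block* with affine input $s$ has three pairs $(\alpha_j,\alpha_j')$ and the equations

$$
\alpha_1=1+s,\quad \alpha_1\alpha_1'=1,\quad \alpha_1+\alpha_2=2,\quad \alpha_2\alpha_2'=1,\quad \alpha_1'+\alpha_2'=2\alpha_3',\quad \alpha_3\alpha_3'=1. \tag{9}
$$

Read in order, each equation determines one new variable. A positive solution exists exactly when $|s|<1$, and then the *output* $1-\alpha_3$ equals $s^2$. All six variables equal $1$ when $s=0$, and they lie in $[1/2,2]$ when $|s|\le1/2$.

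Take one block for each $i\le j$, with input $(u_i+u_j)/2$ and output $o_{ij}$. In block $(i,i)$, the first equation of (9) serves as the definition $u_i:=\alpha_1-1$. The positive solutions of all the block equations are then parametrized by $u\in(-1,1)^n$, which defines $\Lambda$. At $\Lambda(u)$,

$$
u_iu_j=2o_{ij}-\tfrac12o_{ii}-\tfrac12o_{jj}.
$$

Substituting this turns each given equation into an affine equation in $\lambda$. ∎

### Proof of Theorem 4

Introduce a variable for each intermediate product needed to evaluate the polynomials defining $V$. This gives equations of degree at most two whose solution set is the graph of a polynomial map on $V$. The graph is compact, so a rational rescaling takes it to a set $V'\subset[-1/2,1/2]^n$.

Apply Lemma 3, and then apply Lemma 2 to the cost (6) with $\lambda_0=2\cdot\mathbf 1$. The zeros of $G$ form the set $\Lambda(V')$. They are critical points with coordinates at most $2$, so $b>0$ there by (5). The three nonconstant terms of (4) are nonnegative, and they vanish together exactly on

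$$
\{(b(\Lambda(u)),\Lambda(u)):u\in V'\}.
$$

This nonempty set is therefore the solution set. On it, $\lambda=A(\beta_0-\beta)$, and $u$ is read from the coordinates $1+u_i$ of $\lambda$. Undoing the rescaling and dropping the added variables gives a rational affine bijection onto $V$. Its inverse is continuous. ∎

### A Homogeneous Form of ETR-INV

Given an instance of ETR-INV, take variables $u=(t,x_1,\dots,x_n,y_1,\dots,y_n)$. Replace the three types of equation by

$$
t(x_i-t)=0,\qquad t(x_i+x_j-x_k)=0,\qquad x_ix_j-t^2=0,
$$

and add $(2x_i-t)(2t-x_i)-y_i^2=0$ for every $i$. Write this system of quadratic forms as $q(u)=0$.

If $t=0$, the added equations force $u=0$. If $t\ne0$, they can be solved for $y$ exactly when every $x_i/t$ lies in $[1/2,2]$. Hence $q$ has a nonzero root if and only if the instance is solvable, and every nonzero root has $t\ne0$. Every root also satisfies $\|u\|_\infty\le2|t|$.

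### Proof of Theorem 5

Apply Lemma 3 to the equations $q(u)=0$ and $t=1/4$. The resulting paired system is solvable exactly when the ETR-INV instance is, and its solutions have coordinates in $[1/2,2]$. Let $S$ index its variables.

For each affine equation $\ell_k=0$, add two variables $w_k^+$ and $w_k^-$. Put $L_k=\ell_k+w_k^+-w_k^-$ and

$$
G=\sum_{\{p,p'\}\subset S}\psi(\lambda_p\lambda_{p'})+\sum_k\Big[\psi(w_k^+)+\psi(w_k^-)+\tfrac12L_k^2\Big].
$$

This is log-quadratic and nonnegative. Apply Lemma 2 with $\lambda_{0,p}=2$ on $S$ and $\lambda_{0,p}=1-a$ off $S$.

*Part 1.* The zeros of $G$ are the solutions of the paired system, extended by $w_k^\pm=1$. At each of them, (5) shows that $b$ is positive on $S$ and zero off $S$. If a zero exists, (4) shows that the solutions of (P) are exactly the points $(b(\lambda),\lambda)$ with $G(\lambda)=0$. All have support $S$.

*Part 2.* Suppose that a stationary point has $\beta_p=0$ for every $p\notin S$. We show that $v_S$, which is positive by Lemma 2, solves the paired system.

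Let $p$ be the index of $w_k^\pm$. The second equation in (2) reads $0=(1-\lambda_p)(1+a/\lambda_p)$, so $\lambda_p=1$. Since $\partial_pQ=1\pm L_k$, the equation $b_p(v)=0$ gives

$$
v_p=1\pm aL_k(v).
$$

We have $v_p\le\lambda_p=1$ for both signs. Hence $L_k(v)=0$, both of these coordinates of $v$ equal $1$, and $\ell_k(v)=0$.

Now consider a pair $\{p,p'\}\subset S$. Since every $L_k(v)$ vanishes, $\partial_pQ(v)=v_{p'}$. If $\beta_p>0$ or $\beta_{p'}>0$, then (8) gives $v_pv_{p'}=1$. Otherwise both coefficients vanish, and

$$
v_p=2+av_{p'},\qquad v_{p'}=2+av_p>2,\qquad \lambda_p=2+a/\lambda_p .
$$

Then $v_p\le\lambda_p$ gives $v_{p'}\le1/\lambda_p<1/2$, a contradiction. So $v_S$ solves the paired system, which proves part 2.

Every solution is stationary, so both hardness claims follow from Fact A. After multiplying by $\lambda_p$, the conditions (2) with a prescribed support form an existential formula of polynomial size. This gives membership in $\exists\mathbb R$. ∎

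### Proof of Theorem 6

In this proof, vector norms are maximum norms, and squares of vectors are taken entrywise.

*Step 1: a layered circuit.* Let $g_0=1,\dots,g_L$ be an instance of PosSLP. By appending operations that replace the output $g$ with $2g-1$, we may assume that $g_L\ne0$ and $L\ge1$. Define

$$
\xi_j=(g_i+g_k)_{0\le i\le k\le j},\qquad 0\le j\le L .
$$

Then $\xi_0=2$, and $2g_L$ is an entry of $\xi_L$. Since $g_0=1$, every entry of $\xi_j$ is a signed sum of at most four products $g_ig_k$ with $i,k<j$. Also,

$$
g_ig_k=\tfrac12(g_i+g_k)^2-\tfrac18(2g_i)^2-\tfrac18(2g_k)^2 .
$$

Thus $\xi_j=U_j\xi_{j-1}^2$ for explicit rational matrices $U_j$ with absolute row sums at most $3$.

Let $\varrho=1/(24\dim\xi_L)$ and $m=L+2+\lceil\log_2(1/\varrho)\rceil$. Arrange the coordinates in layers $0,\dots,m+L$. Layers $0,\dots,m$ have one coordinate each, and layer $m+j$ is indexed like $\xi_j$. Let $W$ be the matrix whose only nonzero blocks $W_l$ map layer $l-1$ to layer $l$, with $W_l=1$ for $1\le l\le m$ and $W_{m+j}=U_j$.

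The absolute row and column sums of $\varrho W$ are at most $1/8$. Hence

$$
K=\tfrac12I+\varrho(W+W^\top)
$$

has spectrum in $[1/4,3/4]$ and absolute row sums at most $3/4$.

*Step 2: the cost.* Let $d$ equal $1/10$ in layer $0$ and zero elsewhere. With $x=\lambda-\mathbf 1$, put

$$
G(\lambda)=\sum_p\psi(\lambda_p)+\tfrac12x^\top(K^{-1}-I)x-d^\top K^{-1}x .
$$

Here $H=K^{-1}-I\succ0$. So $G$ is strictly convex, and Lemma 2 gives $A\succ I$. The equation $\nabla G=0$ is

$$
x=d+K\phi(x),\qquad \phi(s)=\frac{s^2}{1+s}. \tag{10}
$$

For $|s|\le1/8$ we have $0\le\phi(s)\le\frac87s^2$ and $|\phi(s)-s^2|\le\frac87|s|^3$. The right side of (10) therefore maps the cube $\|x\|\le1/8$ into itself. By Brouwer's theorem, the unique minimizer of $G$ lies in this cube. From now on $x$ denotes this minimizer and $x_l$ its layers.

*Step 3: backward terms are negligible.* Let $s_l=\max_{k\ge l}\|x_k\|$. By (10), $s_l\le\frac34\cdot\frac87s_{l-1}^2\le s_{l-1}^2$ for $l\ge1$. It follows that $s_l=\|x_l\|$ and $s_l\le8^{-2^l}$. For $l\ge1$, layer $l$ of (10) reads

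$$
x_l=\varrho W_l\phi(x_{l-1})+\tfrac12\phi(x_l)+\varrho W_{l+1}^\top\phi(x_{l+1}),
$$

with the last term absent in the final layer. Therefore

$$
\|x_l-\varrho W_lx_{l-1}^2\|\le\tfrac17s_{l-1}^3+\tfrac57s_{l-1}^4\le s_{l-1}^3 . \tag{11}
$$

We also need $x_m\ne0$. In layers $l<m$, every term of (10) is nonnegative, so $x_0>0$ and inductively $x_l>0$. If $x_m$ were zero, all later layers would vanish. The equation for layer $m$ would then give $x_m=\varrho\phi(x_{m-1})>0$, a contradiction.

*Step 4: the output has the correct sign.* Set $\nu_0=x_m/2$, $\nu_j=\varrho\nu_{j-1}^2$ and $\tilde\xi_j=x_{m+j}/\nu_j$. Then $\tilde\xi_0=\xi_0$, and $\nu_j>0$ for $j\ge1$. Let $\zeta=8^{-2^m}/\varrho$. Our choice of $m$ gives $2^m\ge2^{L+1}+1/\varrho$, and so

$$
2^L8^{2^L}\zeta<1 .
$$

Dividing (11) by $\nu_j$ gives

$$
\|\tilde\xi_j-U_j\tilde\xi_{j-1}^2\|\le\zeta\|\tilde\xi_{j-1}\|^2 .
$$

Let $R_j=8^{2^j}/4$, so that $R_0=2$ and $R_j=4R_{j-1}^2$. By induction, $\|\xi_j\|$ and $\|\tilde\xi_j\|$ are at most $R_j$. The errors $e_j=\|\tilde\xi_j-\xi_j\|$ satisfy $e_j\le6R_{j-1}e_{j-1}+\zeta R_{j-1}^2$, that is,

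$$
\frac{e_j}{R_j}\le\frac32\,\frac{e_{j-1}}{R_{j-1}}+\frac\zeta4 .
$$

Hence $e_L\le2^L\zeta R_L<1$. The coordinate $x_{\rm out}$ corresponding to $2g_L$ therefore has the sign of $g_L$.

*Step 5: reading the sign from the support.* In Lemma 2, take $\lambda_{0,\rm out}=1-a$ and $\lambda_{0,p}=2$ elsewhere.

If $g_L<0$, then $b(\mathbf 1+x)>0$ by (5). By (4), the solution is $(b(\mathbf 1+x),\mathbf 1+x)$, and it has no zero coefficient.

If $g_L>0$, then $b_{\rm out}(\mathbf 1+x)<0$. By Lemma 2, a solution with no zero coefficient would have $\beta>0$ and $\nabla G(\lambda)=0$, and hence $\beta=b(\mathbf 1+x)$. This is impossible, so the solution has a zero coefficient. ∎

## Appendix B. Extended Proofs for Section 4

### Proof of Theorem 7

All implied constants are absolute.

*The instance.* Let $n=2k+3$ and $f(x)=7/4-x^2$. Let $x_1^0=-3/2$ and $x_{i+1}^0=f(x_i^0)$. From $i=2$ on, this orbit alternates between $-1/2$ and $3/2$.

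We will fix a large integer $M$ and then a small rational $\kappa>0$. Put $\alpha_i^0=1+x_i^0/M$. For $n$ pairs $(\lambda_i,\lambda_i')$, define

$$
\alpha_i=\alpha_i^0\lambda_i,\qquad \alpha_i'=\lambda_i'/\alpha_i^0,\qquad x_i=M(\alpha_i-1),
$$

so that $x=x^0$ at $\lambda=\mathbf 1$. Let $G$ be the cost (6) with the affine functions

$$
\ell_1=\kappa x_1,\qquad \ell_{i+1}=x_{i+1}+M^2(\alpha_i+\alpha_i'-2)-c_i\quad(1\le i<n),
$$

where $c_i=x_{i+1}^0+(x_i^0)^2/\alpha_i^0=7/4+O(1/M)$. Then $\ell_{i+1}(\mathbf 1)=0$ and $G(\mathbf 1)=9\kappa^2/8$.

*The sublevel set of $G$.* Suppose that $G(\lambda)\le G(\mathbf 1)$. Then $|x_1|\le3/2$, and every $\ell_i$ and every $\alpha_i\alpha_i'-1$ is $O(\kappa)$. If $|x_i|\le9/5$, then

$$
M^2(\alpha_i+\alpha_i'-2)=x_i^2/\alpha_i+O(M^2\kappa)=x_i^2+O(1/M+M^2\kappa).
$$

Fix $M$ large and then $\kappa$ small, so that this implies

$$
|x_{i+1}-f(x_i)|\le1/100 \tag{12}
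$$

and $\lambda_i,\lambda_i'\in[1/2,3/2]$. Since $|f|\le7/4$ on $[-9/5,9/5]$, induction gives $|x_i|\le9/5$ for every $i$. So (12) and $\|\lambda-\mathbf 1\|_\infty\le1/2$ hold throughout the sublevel set.

The constants $M$ and $\kappa$ do not depend on $n$. Hence $H$ is banded, the entries of $H$ and $h$ lie in a fixed finite set, and $B=O(1)$.

*Part 1.* Consider the map

$$
(\lambda_1,\lambda_1',\lambda_2,\lambda_2',\dots)\mapsto(\ell_1,\ \lambda_1\lambda_1'-1,\ \ell_2,\ \lambda_2\lambda_2'-1,\dots).
$$

Its Jacobian $J$ is triangular with nonzero diagonal on the positive orthant. Since $\psi'$ vanishes only at $1$, we have $\nabla G=0$ exactly where this map vanishes. Solving its equations in order, starting from $x_1=0$, gives a unique zero $\lambda^*$. The estimates above keep all its coordinates in $[1/2,3/2]$. At this point $G=0$ and $\nabla^2G=J^\top J\succ0$.

Apply Lemma 2 with $\lambda_0=2\cdot\mathbf 1$. After subtracting a constant,

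$$
F=\tfrac N2\|\beta-b(\lambda)\|_A^2+N\lambda^\top(|\beta|-\beta)+G(\lambda).
$$

On $\{G\le G(\mathbf 1)\}$ we have $b_p\ge1/2-O(1/N)>0$. So $z^*=(b(\lambda^*),\lambda^*)$ is the unique global minimizer, with $F(z^*)=0$. Its Hessian is positive definite, as one sees in the coordinates $(\beta-b(\lambda),\lambda)$.

The Lasso estimate at $\lambda=\mathbf 1$ is $b(\mathbf 1)$, so $F(z^0)=G(\mathbf 1)$. On the compact set $\{F\le F(z^0)\}$,

$$
G(\lambda)\le G(\mathbf 1),\qquad \|\beta-b(\lambda)\|=O(N^{-1/2}). \tag{13}
$$

For large $N$ this gives $\beta>0$. By Lemma 2, the only stationary point in the set is $z^*$.

*Part 2.* Take a polygonal path with $t$ segments that starts at $z^0$, stays in $\{F\le F(z^0)\}$, and ends at a point with $|x_1|\le1/4$. We show that $t\ge2^k$.

Since $|f'|\le18/5$ on $[-9/5,9/5]$, (12) gives, along the path,

$$
|x_{i+2}-f(f(x_i))|<1/20 . \tag{14}
$$

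Call a parameter interval a *crossing* of $x_i$ if $x_i$ equals $1$ at one endpoint and $-1$ at the other. The coordinate $x_3$ starts at $3/2$. It ends below $-1$, because $f(f(x))\le7/4-(27/16)^2<-1.09$ for $|x|\le1/4$. So $x_3$ has a crossing.

Next, $f(f(\pm1))=19/16$ and $f(f(0))=-21/16$. By (14), $x_{i+2}>1$ at both ends of a crossing of $x_i$, and $x_{i+2}<-1$ at an interior point where $x_i=0$. Every crossing of $x_i$ thus contains two disjoint crossings of $x_{i+2}$. It follows that $x_n=x_{2k+3}$ has $2^k$ disjoint crossings.

Choose a zero of $x_n$ in each crossing. Between any two of them, $x_n$ takes the value $1$ or $-1$. Since $x_n$ is affine on each segment, no two of the chosen zeros lie on the same segment. Hence $t\ge2^k$.

A confined sequence therefore has $|x_1|>1/4$ at every step $t<2^k$. At such a step,

$$
F(z^t)\ge\tfrac12\ell_1^2>\kappa^2/32=F(z^0)/36 .
$$

Also $\|\lambda^t-\lambda^*\|\ge1/(4M)$, because $x_1=0$ at $\lambda^*$ and $\alpha_1^0<1$. By (13),

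$$
\|\beta^t-\beta^*\|\ge\|A^{-1}(\lambda^t-\lambda^*)\|-O(N^{-1/2})\ge\frac1{8M}
$$

once $N$ exceeds an absolute constant. ∎

## Appendix C. Extended Proofs for Section 5

### Membership in $\forall\mathbb R$

Let $F$ be either objective and $z^*$ the given stationary point. Near $z^*$, the function $F$ is analytic and its gradient is rational. Define, using the signs of $\beta^*$,

$$
Z=\{z\ne z^*:\ \nabla F(z)=\mu(z-z^*)\text{ for some }\mu<0\}.
$$

We claim that $z^*$ fails to be a local minimizer exactly when it lies in the closure of $Z$.

Suppose that it is not a local minimizer, and minimize $F$ on a small closed ball about $z^*$. The minimum is below $F(z^*)$. By the Łojasiewicz gradient inequality, all critical points close enough to $z^*$ have value $F(z^*)$. The minimizer is therefore a noncritical boundary point, and the Lagrange condition puts it in $Z$. This holds for every small radius.

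Conversely, suppose that $z^*$ is in the closure of the semialgebraic set $Z$. The curve selection lemma gives an analytic arc with $z(0)=z^*$ and $z(s)\in Z$ for small $s>0$. For such $s$,

$$
\frac{d}{ds}F(z(s))=\frac{\mu(s)}2\,\frac d{ds}\|z(s)-z^*\|^2<0 .
$$

So $z^*$ is not a local minimizer, which proves the claim.

With $D=\langle\nabla F(z),z-z^*\rangle$, the set $Z$ is described by $D<0$ and $D^2=\|\nabla F(z)\|^2\|z-z^*\|^2$. Clearing the positive denominators gives a quantifier-free formula of polynomial size. Fact B now applies.

### Hardness in Part 1

Apply Lemma 3 to the homogeneous system $q(u)=0$ of Appendix A. One block has input $t$. Feed its output into one more squaring block, and call the new output $\omega$. Then $\omega$ is affine in $\lambda$, and it equals $t^4$ when the block equations hold. Extend $\Lambda$ to the new block.

Let $G_0$ be the cost (6) of this paired system, and let $r$ be the vector of all its residuals $\lambda_p\lambda_{p'}-1$ and $\ell_k$. We have $r=0$ at $\mathbf 1$, and $G_0\ge\|r\|^2/4$ nearby.

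Solve (9) in order with the residuals included. This expresses $\lambda$, near $\mathbf 1$, as an analytic function of $u$ and the block residuals. Hence $\|\lambda-\Lambda(u)\|=O(\|r\|)$. Each component of $q(u)$ is the value of some $\ell_k$ at $\Lambda(u)$, so

$$
\|q(u)\|=O(\|r\|). \tag{15}
$$

The constant here may depend on the instance. In contrast, $\omega$ is a fixed analytic function of $t$ and the residuals of two blocks. So there is an absolute integer $C_0\ge1$ with $|\omega|\le t^4+C_0\|r\|$ near $\mathbf 1$. Define

$$
G=G_0-\frac{\omega^2}{16C_0^2}.
$$

This function is log-quadratic with polynomially bounded coefficients, and $G(\mathbf 1)=0$, $\nabla G(\mathbf 1)=0$.

If the ETR-INV instance is solvable, $q$ has a root $u$ with $t\ne0$. Then $G(\Lambda(su))=-(st)^8/(16C_0^2)<0$ for small $s\ne0$. So $\mathbf 1$ is not a local minimizer.

If it is not solvable, homogeneity and compactness give $\|q(u)\|\ge c\|u\|^2$ for some $c>0$. By (15), $t^8=O(\|r\|^4)$. Hence, near $\mathbf 1$,

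$$
G\ge\frac{\|r\|^2}4-\frac{2t^8+2C_0^2\|r\|^2}{16C_0^2}\ge\frac{\|r\|^2}8-O(\|r\|^4)\ge0 .
$$

Thus $\mathbf 1$ is a local minimizer of $G$ exactly when the instance is unsolvable.

Finally, apply Lemma 2 with $\lambda_0=2\cdot\mathbf 1$. The point $((1+a)\mathbf 1,\mathbf 1)$ is rational and stationary. By (4), it is a local minimizer of $\Phi$ exactly when $\mathbf 1$ is a local minimizer of $G$. ∎

### Hardness in Part 2

Start from the function $G(x)$ just constructed, whose quadratic part has Hessian $H$. Add two variables $w,w'$ and $m=\lceil2|\mathbf 1^\top H\mathbf 1|\rceil+12$ variables $d_j$. Let $P$ be the total number of variables. For a rational $\sigma^2\le1/4$ to be chosen, put $\eta=\sigma^2/4$ and $\kappa=1+\sigma^2/P$. Both $\kappa$ and $1+\eta$ are at most $17/16$. Define

$$
\tilde G(x,w,w',d)=G(x)+\psi\Big(\frac{ww'}{1-\eta^2}\Big)+\sum_{j=1}^m\Big[\psi(d_j)-\tfrac14(d_j-1)^2\Big].
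$$

This is log-quadratic, with quadratic part $\tilde Q$, say. The point $\theta=(\mathbf 1,1+\eta,1-\eta,\mathbf 1)$ is critical and has coordinate mean $1$. Each added term has a local minimum there. The choice of $m$ gives

$$
\mathbf 1^\top\nabla^2\tilde Q\,\mathbf 1=\mathbf 1^\top H\mathbf 1+\frac2{1-\eta^2}-\frac m2\le-3 .
$$

Write $\bar\lambda$ for the mean of $\lambda$, and set

$$
R(\lambda)=\tilde Q(\lambda/\kappa)+\tfrac12(\bar\lambda-\kappa)^2-\bar\lambda-\frac{\|\lambda-\bar\lambda\mathbf 1\|^2}{2\sigma^2}.
$$

Let $T$ be the Hessian of the first three terms. Then $\mathbf 1^\top T\mathbf 1\le-3/\kappa^2+1\le-1$. Also $\|T\|\le B'$ for an explicit polynomial bound $B'$ that does not depend on $\sigma$. For $v=s\mathbf 1/\sqrt P+v_\perp$ with $v_\perp\perp\mathbf 1$,

$$
v^\top\nabla^2R\,v\le-s^2/P+2B'|s|\,\|v_\perp\|+(B'-\sigma^{-2})\|v_\perp\|^2 .
$$

Choose an integer $\sigma^{-2}>\max(4,B'+PB'^2)$. Then $\nabla^2R\prec0$.

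Take the least squares loss $\mathcal L(\beta)=\frac12\|\beta-\nabla R(0)\|_\Sigma^2$ with $\Sigma=(-\nabla^2R)^{-1}$. Complete the square as in Lemma 2, and use $\|\lambda-\gamma\mathbf 1\|^2=\|\lambda-\bar\lambda\mathbf 1\|^2+P(\bar\lambda-\gamma)^2$. On $\beta>0$, the objective (7) becomes, up to a constant,

$$
\tfrac12\|\beta-\nabla R(\lambda)\|_\Sigma^2+\tilde G(\lambda/\kappa)+E(\bar\lambda,\gamma), \tag{16}
$$

where

$$
E(\bar\lambda,\gamma)=\frac P{2\sigma^2}(\bar\lambda-\gamma)^2+\log(1+\gamma^2)-\bar\lambda+\tfrac12(\bar\lambda-\kappa)^2 .
$$

At $\gamma=1$, the function $\log(1+\gamma^2)$ has first derivative $1$ and second derivative $0$. So $(\kappa,1)$ is a critical point of $E$ with positive definite Hessian.

Let $\lambda^*=\kappa\theta$, $\gamma^*=1$ and $\beta^*=\nabla R(\lambda^*)$. This point is rational, and

$$
\beta_p^*=\frac1{\lambda_p^*}-\frac1P-\frac{\lambda_p^*-\kappa}{\sigma^2}\ge\Big(\frac{16}{17}\Big)^2-\frac1P-\frac{17}{64}>0 .
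$$

So (16) holds near it, and it is stationary.

If $\mathbf 1$ is a local minimizer of $G$, every term of (16) is locally minimized at this point.

Otherwise, take $x$ arbitrarily close to $\mathbf 1$ with $G(x)<0$. Along the hyperbola $ww'=1-\eta^2$, the sum $w+w'$ has nonzero derivative at $(1+\eta,1-\eta)$. We can therefore move $(w,w')$ slightly along it to keep $\bar\lambda=\kappa$. Keep $d=\mathbf 1$ and $\gamma=1$, and set $\beta=\nabla R(\lambda)$. This changes (16) by exactly $G(x)<0$, so the point is not a local minimizer.

Thus $(\beta^*,\lambda^*,\gamma^*)$ is a local minimizer of (7) exactly when the ETR-INV instance is unsolvable. ∎
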